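# Extended formulations and the Slater conundrum in countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural dual of a countably infinite linear program (CILP) is written with the ordinary transpose, and its prices must make a certain double series converge absolutely. This dual can be infeasible even when the primal has a Slater point and an optimal solution. We ask when such a failure is due only to the formulation. An *extension* describes the same feasible set with countably many additional variables and equations. One extension must serve an entire family of costs.

We prove that every feasible CILP on $\ell_p$, $1\le p\le\infty$, has an extension whose natural dual attains the primal value, for every cost in the conjugate space for which that value is finite. No constraint qualification is needed. This follows from a characterization. Consider the costs dominated by members of a set of nonnegative vectors, each bounded on the feasible set. The desired extension exists if and only if two parties, one knowing the solution and the other the dominating vector, can negotiate planning horizons whose truncation errors sum to at most a bound fixed in the first round. If we require only that the order of summation can be interchanged, and the two sets are Borel, the only obstruction is an uncountable fooling set. The two criteria differ. Both fail for a 0–1 packing program with a Slater point: in every extension it has an infinite duality gap for some cost.

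## 1 Introduction

CILPs have countably many variables and countably many constraints. They arise in infinite-horizon planning, in countable-state Markov decision processes (MDPs), and in robust optimization [1, 7, 15, 16]. As in finite dimensions, one wants a dual with one price per constraint that uses the transposed matrix and attains the primal value.

### 1.1 The conundrum and the natural dual

Interior point conditions give dual attainment. Martin, Ryan and Stern [13] showed, for a large class of spaces, that interior points come with singular dual functionals, which are not sequences of prices. They called this the Slater conundrum.

Ghate [7] restricted the prices to sequences for which the double series in the proof of weak duality converges absolutely. He called the result the natural dual. Building on the planning horizon method of [15, 16], he proved strong duality when the optimal solutions of primal and dual truncations accumulate in sets on which the constraints are continuous. These conditions can fail in the presence of a Slater point (Example 2.2).

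Later work restricts the class of programs, imposes regularity conditions, or changes the form of the dual. See [3, 8] and, recently, [9, 11].

### 1.2 Limitations of a fixed formulation

Charnes, Cooper and Kortanek [4] observed that duality gaps in semi-infinite programming depend on how the feasible set is represented. Their remedy may need uncountably many inequalities, so it leaves the class of CILPs. Countably many new inequalities do not give attainment even for a disk (Example 2.3). We therefore allow new variables too.

For a single cost, reformulation is trivial: append the constraint that the objective is at least its optimal value. The question has content when the constraints are fixed before the cost is known. This is the situation in finite LP duality. It is also what robust optimization needs, since there the cost of the inner problem varies with the outer decision.

### 1.3 Our contributions

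Theorem 3.1 characterizes the existence of an extension with strong natural duality, for families of costs dominated by vectors that are bounded on the feasible set. The criterion involves only the truncation errors of the objective. It shows that dual *feasibility* in some extension already implies *strong duality with attainment* in another. It also gives strong duality, for absolutely convergent costs of finite value, on every primal space used in [7] (Corollary 3.2).

Theorem 4.1 is the corresponding characterization, for Borel data, when only the interchange of sums is required. Theorem 5.1 recovers shadow prices. Section 6 shows that the two criteria differ and that both can fail.

Our general construction uses the feasible set and is not an algorithm. Its rows may have infinitely many nonzero entries. For bounded programs on $\ell_p$, $p<\infty$, with bounded rows and a Slater point, Theorem 6.1 gives a construction directly from the rows. We make no claim about primal attainment.

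Several ideas come from elsewhere. Yannakakis [19] and Faenza et al. [5] related the size of a finite extended formulation to the number of bits exchanged in a communication protocol. Here the size is countable in any case, and we find that absolute convergence measures the number of *rounds*. Our extension combines the disjunctive formulation of Balas [2] with the sequence form of a game [18]. Fooling sets and pointer chasing are standard in communication complexity [12, 14]. Our use of open graphs follows Todorčević's treatment of analytic gaps [17].

## 2 Problem formulation, extensions, and dialogues

We write $c\cdot x=\sum_jc_jx_j$. Inequalities and absolute values are taken coordinatewise, and $\mathbf 1=(1,1,\dots)$.

A *Fréchet sequence space* is a subspace of $\mathbb R^{\mathbb N}$ that is complete under seminorms $p_1\le p_2\le\cdots$ and has continuous coordinates. Examples are $\mathbb R^{\mathbb N}$, $c_0$, and weighted $\ell_p$. We use two standard facts. A series that converges on the whole space defines a continuous functional. The subspace on which the rows of a given countable matrix converge is again a Fréchet sequence space, under the additional seminorms $\sup_J|\sum_{j\le J}a_{ij}x_j|$.

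Let $X$ be a Fréchet sequence space on which every row of $A$ converges. Consider

$$(P)\qquad V(c)=\inf_{x\in F}c\cdot x,\qquad F=\{x\in X:\ x\ge0,\ Ax\ge b\}.$$

Equations are written as pairs of inequalities. **Throughout, $F\neq\emptyset$, and costs satisfy $|c|\cdot x<\infty$ for all $x\in F$.** A *Slater point* is an $x^0\in F$ with $Ax^0\ge b+\sigma\mathbf 1$ for some $\sigma>0$.

**Definition 2.1.** Consider a countable system $\tilde Az=\tilde b$, whose variables $z$ consist of the $x_j$, in their original order, and countably many new variables. Let $\tilde F$ be the set of all its nonnegative solutions with $x\in X$. The system is an *extension* of $(P)$ if the projection of $\tilde F$ on $x$ equals $F$. A point of $\tilde F$ that projects to $x$ is a *lift* of $x$. The cost $\tilde c$ equals $c$ on the old variables and zero on the new ones.

No sequence space is imposed on the new variables. We consider the following conditions on a price sequence $y$.

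**D1.** The series $\tilde b\cdot y$ and all column series converge, and $\sum_i\tilde a_{ij}y_i\le\tilde c_j$ for every $j$.

**D2.** $H(y,z):=\sum_i\sum_j|y_i\tilde a_{ij}|z_j<\infty$ for every $z\in\tilde F$.

**D3.** $\sum_j\big(\sum_i\tilde a_{ij}y_i\big)z_j=\tilde b\cdot y$ for every $z\in\tilde F$.

The *natural dual* maximizes $\tilde b\cdot y$ subject to D1 and D2. Condition D2 is hypotheses H4–H5 of [7] with the span of $\tilde F$ as the primal space. A larger primal space would only shrink the dual.

The *interchange dual* uses D1 and D3 instead. Fubini's theorem shows that D2 implies D3, and D1 and D3 give weak duality. A dual is *exact at $c$* if it has a feasible solution of value $V(c)$.

**Example 2.2.** On $\ell_1$, minimize $-\sum_jx_j$ subject to $x\ge0$ and $-\sum_{j\le i}x_j\ge-1$ for all $i$. The value $-1$ is attained, and $0$ is a Slater point. The transposed constraints are $\sum_{i\ge j}y_i\ge1$ for all $j$. No convergent series satisfies them.

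**Example 2.3.** Describe a disk in the open positive quadrant by any countable set of valid inequalities, each with its own slack variable. Suppose the natural dual is exact at $c\ne0$. By complementary slackness, some nontrivial inequality is tight at the optimal point. Each such inequality is tight at no more than one point. Exactness therefore fails in all but countably many directions.

We specify cost families by domination. Let $R$ be a nonempty set of nonnegative sequences with $r\cdot x<\infty$ for all $r\in R$ and $x\in F$. Put

$$C(R)=\{c:\ V(c)>-\infty\text{ and }|c|\le r\text{ for some }r\in R\}.$$

We call $r$ *bounded on $F$* if $\sup_{x\in F}r\cdot x<\infty$.

**Definition 2.4.** A *dialogue* for $(F,R)$ takes place between a *planner*, who knows $x\in F$, and an *owner*, who knows $r\in R$. In each round the owner sends a message and the planner replies. Messages come from a countable set. Each is an arbitrary function of the sender's vector and the earlier messages.

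A *transcript* $t$ lists the messages of finitely many complete rounds. The dialogue assigns to it a *horizon* $N(t)\in\{0,1,\dots\}$. Let $F_t$ be the set of $x\in F$ that would give the replies in $t$. Let $R_t$ be the set of $r\in R$ that would send the owner's messages in $t$. A pair $(x,r)$ produces the unique $n$-round transcript $t_n$ with $x\in F_{t_n}$ and $r\in R_{t_n}$. Its *error* is

$$e_n(x,r)=\sup_{x'\in F_{t_n}}\ \sum_{j>N(t_n)}r_jx'_j .$$

The dialogue is *summable* if there are finite numbers $K(t_1)$, depending only on the first round, such that

$$\sum_{n\ge1}\min\{1,e_n(x,r)\}\le K(t_1)\qquad\text{for all }(x,r)\in F\times R. \tag{1}$$

Thus $e_n$ is the largest truncation error that the owner cannot rule out after $n$ rounds. A finite list of integers counts as one message. We specify messages only along transcripts that occur; elsewhere they are arbitrary.

**Lemma 2.5.** *Let $Q$ be a closed convex set of nonnegative vectors in a Fréchet sequence space. Let $h_j\in[0,\infty]$ satisfy $h\cdot z<\infty$ for all $z\in Q$, where $0\cdot\infty=0$. Then there is a $k$ such that $h\cdot z\le4^k(1+p_k(z))$ on $Q$.*

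*Proof.* Otherwise choose, for each $k$, a point $z^k\in Q$ violating the bound. Put $\mu_k=2^{-k}/(1+p_k(z^k))$ and $\mu=\sum_k\mu_k\le1$. The series $z=\mu^{-1}\sum_k\mu_kz^k$ converges to a point of $Q$. But $h\cdot z\ge\mu_k\,h\cdot z^k>2^k$ for every $k$. ∎

## 3 Strong duality

**Theorem 3.1. Characterization of natural duality.** *Consider the following statements.*

1. *$(F,R)$ has a summable dialogue.*
2. *There is an extension whose natural dual is exact at every $c\in C(R)$.*
3. *There is an extension whose natural dual is feasible at $c=-r$ for every $r\in R$.*

*Then $3\Rightarrow1\Rightarrow2$. If every $r\in R$ is bounded on $F$, the three statements are equivalent.*

*Proof.* Under the boundedness assumption, $-r\in C(R)$ for all $r\in R$, so $2\Rightarrow3$.

**Proof that $1\Rightarrow2$.**

*Step 1: locating the solution.* We enlarge the messages. For $n\ge1$, let $N$ be the horizon after round $n$. In round $n+1$ the owner also sends an integer $B>\sum_{j\le N}r_j$, and the planner also sends $\lfloor2^nBx_j\rfloor$ for $j\le N$. From now on, transcripts refer to the enlarged dialogue and $e_n$ to the original one.

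Let $T$ be the countable set of transcripts with $F_t\ne\emptyset$. Put $\xi^\emptyset=0$. For other $t\in T$, let $\xi^t$ be the coordinatewise infimum of $F_t$. With $t_0=\emptyset$, define

$$w_n(x,r)=\sup_{x'\in F_{t_n}}r\cdot(x'-\xi^{t_n}).$$

In $w_{n+1}$, the coordinates $j\le N$ contribute at most $2^{-n}$ and the others at most $e_n$. Hence

$$\sum_{n\ge0}\min\{1,w_n(x,r)\}\le K(t_1)+3. \tag{2}$$

*Step 2: the extension.* Write $tmk$ for $t$ followed by message $m$ and reply $k$. For fixed $t$ and $m$, the sets $F_{tmk}$ partition $F_t$. For $tmk\in T$, put $d^{tmk}=\xi^{tmk}-\xi^t\ge0$.

Introduce nonnegative variables $s_i$, $\lambda_t$ and $u^t_j$ for $t\in T$, where $u^\emptyset$ is $x$ itself. For all $t\in T$, all messages $m$ and all $j$, impose

$$Ax-s=b, \tag{3}$$

$$\lambda_\emptyset=1, \tag{4}$$

$$\sum_k\lambda_{tmk}-\lambda_t=0, \tag{5}$$

$$u^t_j-\sum_k\big(u^{tmk}_j+d^{tmk}_j\lambda_{tmk}\big)=0. \tag{6}$$

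The sums run over $k$ with $tmk\in T$. By (3), every feasible point projects into $F$. Conversely, $x\in F$ has the lift $z(x)$ in which $\lambda_t$ is the indicator of $x\in F_t$ and $u^t=\lambda_t(x-\xi^t)$. So (3)–(6) is an extension.

*Step 3: the prices.* Fix $c\in C(R)$ and choose $r\in R$ with $|c|\le r$. The numbers

$$V_t=\inf_{x\in F_t}c\cdot x,\qquad v_t=V_t-c\cdot\xi^t$$

are finite. Call $t\in T$ *active* if $r\in R_t$, and let $m(t)$ be the owner's next message.

Give row (4) the price $V(c)$. For active $t$ and $m=m(t)$, give row (5) the price $v_t$ and row (6) the price $c_j$. All other prices are zero. Call this sequence $y(c)$. Its objective value is $V(c)$.

All column series converge absolutely, since $|c|\cdot d^{tmk}\le r\cdot x$ for $x\in F_{tmk}$. The column of $x_j$ sums to $c_j$. The column of $\lambda_{tmk}$, for active $tmk$, sums to

$$v_t-c\cdot d^{tmk}-v_{tmk}=V_t-V_{tmk}\le0.$$

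Every other column sums to zero. Thus D1 holds.

*Step 4: absolute convergence at the lifts.* The active transcripts $t$ with $x\in F_t$ are exactly $t_0,t_1,\dots$. Therefore

$$H(y(c),z(x))=|V(c)|+2\sum_{n\ge0}\Big(|v_{t_n}|+|c|\cdot(x-\xi^{t_n})\Big).$$

The $n$th summand is at most $2w_n$. Since $V(c)\le V_{t_n}\le c\cdot x$, it is also at most $|V(c)|+2r\cdot x$. By (2),

$$H(y(c),z(x))\le|V(c)|+2\big(2+|V(c)|+2r\cdot x\big)\big(K(t_1)+3\big). \tag{7}$$

*Step 5: absolute convergence at all feasible points.* By Lemma 2.5, there is a $k$ with $|V(c)|\le k$ and $r\cdot x\le4^k(1+p_k(x))$ on $F$. Divide $C(R)$ into countably many classes according to this $k$ and the owner's first message. For fixed $x$, the right side of (7) is bounded on each class.

Put $h_j(c)=\sum_i|y_i(c)\tilde a_{ij}|$, so that $H(y(c),z)=h(c)\cdot z$. For each class $\Gamma$, add a variable $\tau_\Gamma\ge0$. Add also, each with its own slack variable, the countably many inequalities

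$$g\cdot z\le\tau_\Gamma,$$

where $g\ge0$ is rational, finitely supported, and satisfies $g\le h(c)$ for some $c\in\Gamma$.

Every $x\in F$ still has a lift, with $\tau_\Gamma=\sup_{c\in\Gamma}h(c)\cdot z(x)$. Give the new rows price zero, which preserves D1 and the objective value. Taking the supremum over $g\le h(c)$ shows that every feasible point satisfies $H(y(c),z)\le\tau_\Gamma$ for $c\in\Gamma$. This is D2.

**Proof that $3\Rightarrow1$.**

Index the rows and columns of the extension by $\mathbb N$. Choose a lift $z$ for each $x\in F$. For each $r\in R$, choose a natural dual solution $y$ for the cost $-r$. Write $h_{ij}=|y_i\tilde a_{ij}|z_j$. By D2,

$$\sum_i|\tilde b_iy_i|\le\sum_{i,j}h_{ij}<\infty.$$

In particular, $\sum_i|y_i\tilde a_{ij}|<\infty$ when $z_j>0$, and $\sum_j|\tilde a_{ij}|z_j<\infty$ when $y_i\ne0$.

For any $I$ and $J$, multiply the dual constraints with $j>J$ by $z_j$ and add them. Then use the primal equations with $i>I$. This gives

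$$\sum_{j>J}\tilde r_jz_j\le-\sum_{j>J}\sum_iy_i\tilde a_{ij}z_j\le\sum_{i\le I,\ j>J}h_{ij}+\sum_{i>I}|\tilde b_iy_i|+\sum_{i>I,\ j\le J}h_{ij}. \tag{8}$$

The left side is at least $\sum_{j>J}r_jx_j$, because the column index of $x_j$ is at least $j$.

The two parties now cut the array $(h_{ij})$ into an approximate staircase. Put $I_0=J_0=0$. In round $n$, the owner already knows $\lceil z_j\rceil$ for $j\le J_{n-1}$. He sends the least $I_n>I_{n-1}$ such that

$$\sum_{i>I_n}|\tilde b_iy_i|\le2^{-n},\qquad\sum_{i>I_n}\ \sum_{j\le J_{n-1}}|y_i\tilde a_{ij}|\lceil z_j\rceil\le2^{-n}. \tag{9}$$

He also sends $\eta_i=\lceil|y_i|\rceil$ for $i\le I_n$. The planner replies with the least $J_n>J_{n-1}$ such that

$$\sum_{i\le I_n}\ \sum_{j>J_n}\eta_i|\tilde a_{ij}|z_j\le2^{-n}. \tag{10}$$

She also sends $\lceil z_j\rceil$ for $j\le J_n$, and $\lfloor L_nz_j\rfloor$ for $j\le J_{n-1}$, where

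$$L_n=2^n\Big(1+\sum_{i\le I_n}\sum_{j\le J_{n-1}}\eta_i|\tilde a_{ij}|\Big).$$

The convergence facts above show that $I_n$ and $J_n$ exist. The horizon after round $n$ is $J_{n-1}$.

The set $\tilde F$ is closed and convex in the Fréchet sequence space of those $z$ for which $x\in X$ and all rows converge. By Lemma 2.5, the owner can add to his first message a $k$ such that $H(y,\cdot)\le4^k(1+p_k(\cdot))$ on $\tilde F$. The planner adds to her first reply an integer $M\ge4^k(1+p_k(z))$. Define

$$g_n(x,r)=\sum_{I_n<i\le I_{n+1}}\ \sum_{j\le J_n}h_{ij}.$$

These blocks are disjoint, so $\sum_ng_n(x,r)\le M$.

Let $x'\in F_{t_{n+1}}$. The pair $(x',r)$ produces the same first $n+1$ rounds as $(x,r)$. It therefore satisfies (9) and (10) in those rounds, and the choice of $L_{n+1}$ gives $g_n(x',r)\le g_n(x,r)+2^{-n-1}$. Apply (8) to $(x',r)$ with $I=I_n$ and $J=J_n$. The three terms on the right are at most $2^{-n}$, $2^{-n}$ and $g_n(x',r)+2^{-n-1}$. Thus

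$$e_{n+1}(x,r)\le g_n(x,r)+3\cdot2^{-n}.$$

So (1) holds with $K(t_1)=M+4$. ∎

On the usual sequence spaces, one party can choose the horizons alone.

**Corollary 3.2. Strong duality without constraint qualifications.** *Let $X$ be a finite product of spaces of the following two kinds:*

*(a) Fréchet sequence spaces in which every vector is the limit of its truncations;*

*(b) weighted $\ell_\infty$ spaces.*

*Then $(P)$ has an extension whose natural dual is exact at every $c$ such that $V(c)$ is finite and $\sum_j|c_jx_j|<\infty$ for all $x\in X$.*

*Proof.* Let $R$ consist of all $r\ge0$ with $r\cdot|x|<\infty$ on $X$.

In case (a), the uniform boundedness principle gives a $k$ with $r\cdot|x|\le kp_k(x)$ on $X$. The owner announces $k$ in round one. In round $n$, the planner names a horizon beyond which the tail of $x$ has $p_n$-seminorm at most $2^{-n}$. Then $e_n\le k2^{-n}$ for $n\ge k$, so (1) holds with $K=2k$.

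In case (b), rescale so that $X=\ell_\infty$ and $r\in\ell_1$. The planner announces an integer $K\ge\|x\|_\infty$ in round one. In round $n$, the owner names a horizon $N$ with $\sum_{j>N}r_j\le2^{-n}$. Then $e_n\le K2^{-n}$.

For a product, run the dialogues in parallel and use a horizon that covers those of all factors. The error is at most the sum of their errors. Now apply Theorem 3.1. ∎

Case (a) includes $\mathbb R^d$, $c_0$, $\ell_p$ for $p<\infty$, and the space of all sequences on which the rows of $A$ converge. For $X=\ell_p$, $1\le p\le\infty$, the corollary covers every cost of finite value in the conjugate space.

For a large class of other spaces, a single packing program decides the matter.

**Corollary 3.3.** *Let $W\ge0$ be a countable matrix with no zero column. Let $X$ be the Banach space of sequences with $\|x\|=\sup_i(W|x|)_i<\infty$, and let $R=\{r\ge0:r\cdot|x|<\infty\text{ on }X\}$. The following are equivalent.*

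1. *Every feasible program on $X$ has an extension whose natural dual is exact on $C(R)$.*
2. *The program with constraints $x\ge0$, $Wx\le\mathbf 1$ has an extension whose natural dual is feasible at $-r$ for every $r\in R$.*

*Proof.* Each $r$ is bounded on the packing set by Lemma 2.5, so $1\Rightarrow2$. Given 2, Theorem 3.1 supplies a summable dialogue for the packing set. In any other program, the planner announces an integer $L>\|x\|$ in round one and then acts as if she held $x/L$. This multiplies the errors by at most $L$. Apply Theorem 3.1 again. ∎

## 4 Interchange of sums without absolute convergence

Weak duality and complementary slackness use D2 only through D3. For the interchange dual, the obstruction has a simple form.

A family of pairs $(x^\theta,r^\theta)\in F\times R$ is a *fooling set* if there are numbers $\gamma<\delta$ such that

$$r^\theta\cdot x^\theta\le\gamma\quad\text{for all }\theta,\qquad\max\{r^\theta\cdot x^\eta,\ r^\eta\cdot x^\theta\}>\delta\quad\text{for all }\theta\ne\eta.$$

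In this section, Borel and analytic sets refer to the product topology. Recall that a nonempty set is analytic if it is a continuous image of $\mathbb N^{\mathbb N}$, and that Borel sets are analytic. We use three published results.

- **Open graph theorem** [6]. Consider a loopless graph on an analytic set $S$ whose edge relation is open in $S\times S$. Either $S$ is a countable union of independent sets, or the graph has an uncountable clique.
- Given a Borel set and countably many Borel subsets of it, there is a finer Polish topology on the set in which these subsets are open [10, §13].
- Every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$ [10, §7].

**Theorem 4.1. Characterization of interchange duality.** *Consider the following statements.*

1. *$(F,R)$ has no uncountable fooling set.*
2. *There is an extension whose interchange dual is exact at every $c\in C(R)$.*
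3. *There is an extension whose interchange dual is feasible at $-r$ for every $r\in R$.*

*Then $3\Rightarrow1$. If $F$ is Borel and $R$ is analytic, then $1\Rightarrow2$. If, in addition, every $r\in R$ is bounded on $F$, the three statements are equivalent.*

*Proof.* As before, boundedness gives $2\Rightarrow3$.

**Proof that $3\Rightarrow1$.** Suppose there is an uncountable fooling set. Choose lifts $z^\theta$ of $x^\theta$, and dual solutions $y^\theta$ for $-r^\theta$ with reduced costs $\rho^\theta\ge0$. By D3,

$$r^\theta\cdot x^\eta=-\tilde b\cdot y^\theta-\rho^\theta\cdot z^\eta\qquad\text{for all }\theta,\eta.$$

Since $r^\theta\cdot x^\theta<\delta$, there is a finitely supported rational vector $\zeta^\theta$ with $0\le\zeta^\theta\le z^\theta$ and $-\tilde b\cdot y^\theta-\rho^\theta\cdot\zeta^\theta<\delta$. There are only countably many such vectors, so $\zeta^\theta=\zeta^\eta$ for some $\theta\ne\eta$. Then $z^\eta\ge\zeta^\theta$, which gives $r^\theta\cdot x^\eta<\delta$. By symmetry $r^\eta\cdot x^\theta<\delta$, a contradiction.

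**Proof that $1\Rightarrow2$.** The pairing $r\cdot x$ is jointly lower semicontinuous on nonnegative vectors. For rationals $\gamma<\delta$, consider the analytic set $\{(x,r)\in F\times R:r\cdot x\le\gamma\}$. Join $(x,r)$ to $(x',r')$ when $\max\{r\cdot x',r'\cdot x\}>\delta$. This graph is open and loopless, and its cliques are fooling sets. So it is a countable union of independent sets.

Project each independent set to $F$ and take the closure in $F$. As $\gamma$ and $\delta$ vary, we obtain countably many Borel sets with the following property. Whenever $r\cdot x<\delta$ with $\delta$ rational, one of these sets contains $x$ and satisfies $r\cdot x'\le\delta$ at all of its points $x'$.

Give $F$ a finer Polish topology in which these sets are open. Every $r\in R$ is then upper semicontinuous on $F$, and hence continuous. If $|c|\le r$, then $c\cdot x=(r+c)\cdot x-r\cdot x$ is lower semicontinuous.

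Let $\pi:\mathbb N^{\mathbb N}\to F$ be a continuous surjection for this topology. For a finite sequence $t$, let $F_t$ now denote the image of the sequences that begin with $t$. Define $\xi^t$, $V_t$ and $v_t$ as in Section 3, and put $d^{tk}=\xi^{tk}-\xi^t$. Along the initial segments $t$ of any $\omega\in\mathbb N^{\mathbb N}$,

$$\xi^t\uparrow\pi(\omega),\qquad V_t\uparrow c\cdot\pi(\omega). \tag{11}$$

Consider the system

$$Ax-s=b,\qquad\lambda_\emptyset=1,\qquad\sum_k\lambda_{tk}-\lambda_t=0,\qquad x_j-\sum_{t\ne\emptyset}d^t_j\lambda_t=0.$$

It is an extension, because the indicator of the initial segments of $\omega$ gives a lift of $\pi(\omega)$. Assign the prices $0$, $V(c)$, $v_t$ and $c_j$ to the four kinds of rows. The column of $x_j$ sums to $c_j$, that of $\lambda_{tk}$ to $V_t-V_{tk}\le0$, and the others to zero. So D1 holds, with objective value $V(c)$.

At any feasible point, the $\lambda_t$ are the cylinder probabilities of a probability measure $\mu$ on $\mathbb N^{\mathbb N}$. By (11) and monotone convergence, $x=\int\pi\,d\mu$ coordinatewise, and

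$$\sum_{t,k}(V_{tk}-V_t)\lambda_{tk}=\int c\cdot\pi\,d\mu-V(c)=c\cdot x-V(c).$$

The last equality is Fubini's theorem, which applies since $|c|\cdot x<\infty$. This proves D3. ∎

## 5 Optimal value function and shadow prices

The prices constructed so far vanish on the original rows. To price changes in the right-hand side, we include those changes in the extension.

Let $X$ be as in Corollary 3.2. Let $\Theta$ be $\mathbb R^d$, $c_0$, or $\ell_p$ with $p<\infty$, and let the rows of a matrix $B$ converge on $\Theta$. For $c$ absolutely convergent on $X$, define

$$\phi_c(\theta)=\inf\{c\cdot x:\ x\in X,\ x\ge0,\ Ax\ge b+B\theta\}.$$

**Theorem 5.1. Shadow prices.** *There is one system, independent of $c$, that is an extension of each of these programs and in which $\theta_k$ appears only as the right-hand side of one designated row. It has the following property.*

*Suppose $\phi_c(\theta^0)$ is finite and $\psi\in\Theta^*$ is a subgradient of $\phi_c$ at $\theta^0$. Then there is a price sequence, equal to $\psi$ on the designated rows, that is feasible for the natural dual at every $\theta$ and has value $\phi_c(\theta^0)+\psi\cdot(\theta-\theta^0)$.*

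*Such a $\psi$ exists whenever $\phi_c(\theta^0)$ is finite, $B:\Theta\to\ell_\infty$ is bounded, and the program at $\theta^0$ has a Slater point.*

*Proof.* Apply Corollary 3.2 on $X\times\Theta\times\Theta$ to the constraints

$$Ax-B\theta^++B\theta^-\ge b,\qquad x,\theta^+,\theta^-\ge0.$$

The cost $(c,-\psi,\psi)$ has optimal value $\inf_\theta(\phi_c(\theta)-\psi\cdot\theta)=\phi_c(\theta^0)-\psi\cdot\theta^0$. Let $y$ be a natural dual solution of this value.

Append the designated rows $\theta^+_k-\theta^-_k=\theta_k$, with prices $\psi_k$. Then $(y,\psi)$ satisfies D1 for the cost $(c,0,0)$ and has the stated value. The new rows add $|\psi|\cdot(\theta^++\theta^-)<\infty$ to $H$, so D2 holds.

Under the last hypotheses, the convex function $\phi_c$ is finite at $\theta^0$ and bounded above near it. It is therefore continuous and subdifferentiable there. ∎

For instance, take $\Theta=c_0$ and $(B\theta)_i=\theta_1+\theta_{i+1}$. This allows every convergent perturbation of $b$. The singular functional that takes the limit of the perturbation becomes an ordinary price on the first designated row.

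## 6 Application to countable-state MDPs

Ghate [7] proved natural strong duality, with the spaces $\ell_1$ and $\ell_\infty$, for discounted MDPs with bounded costs and finitely many actions. Corollary 3.2 shows that, after extension, strong duality survives any feasible countable set of side constraints whose rows lie in $\ell_\infty$. We now prove a converse, and then show what can go wrong with unbounded rewards.

### 6.1 Bounded programs as discounted MDPs

Let $X=\ell_p$ with $p<\infty$, and suppose $F$ lies in the unit ball. Let $D$ be the set of finitely supported nonnegative rational vectors in that ball. Call $\xi\in D$ *$n$-admissible* if $\operatorname{dist}(\xi,F)\le2^{-n}$.

If the rows of $A$ have norm at most one and $x^0$ is a Slater point, we may instead define $n$-admissibility by the explicit test

$$A\xi\ge b-2^{-n}\mathbf 1.$$

A vector that passes this test becomes feasible when moved toward $x^0$ by the fraction $\min\{1,2^{-n}/\sigma\}$.

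With either definition, points of $D$ within $2^{-n}$ of $F$ are $n$-admissible. Also, there is a $\kappa\ge1$ such that all $n$-admissible points lie within $\kappa2^{-n}$ of $F$.

A *state* is a sequence $s=(\xi_1,\dots,\xi_n)$, $n\ge0$, in which $\xi_k$ is $k$-admissible and $\|\xi_k-\xi_{k-1}\|\le3\cdot2^{-k}$. Here $\xi_0=0$. An *action* appends one term, and we write $s\to s'$. Some states may have no action. For $n\ge1$, put $d_s=2^{n-1}(\xi_n-\xi_{n-1})$, so that $\|d_s\|\le3/2$. With discount factor $1/2$, the occupation measures satisfy

$$\sum_{\emptyset\to s'}\mu_{s'}=1,\qquad\sum_{s\to s'}\mu_{s'}-\tfrac12\mu_s=0\quad(s\ne\emptyset),\qquad\mu\ge0. \tag{12}$$

**Theorem 6.1.** *The solutions of (12) lie in $\ell_1$, and $\mu\mapsto\sum_s\mu_sd_s$ maps them onto $F$. For every $c\in X^*$, the transposed program*

$$\sup\ y_\emptyset\quad\text{subject to}\quad y_s-\tfrac12y_{s'}\le c\cdot d_{s'}\ \ (s\to s'),\qquad y\in\ell_\infty,$$

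*attains the value $V(c)$.*

*Proof.* Let $|s|$ denote the length of $s$. The numbers $\lambda_s=2^{|s|-1}\mu_s$ form a unit flow, so $\sum_s\mu_s=2$. The sum of $\mu_sd_s$ over $1\le|s|\le n$ equals $\sum_{|s|=n}\lambda_s\xi_n(s)$. This point lies within $\kappa2^{-n}$ of the closed convex set $F$, so the full sum lies in $F$. Conversely, given $x\in F$, choose $\xi_k\in D$ within $2^{-k}$ of $x$ and send the flow along this path.

The double series is at most $\frac32\|y\|_\infty\|\mu\|_1$, so weak duality holds. For $s=(\xi_1,\dots,\xi_n)$, set

$$U_s=\max\{V(c),\ c\cdot\xi_n-3\|c\|2^{-n}\},\qquad y_s=2^n(U_s-c\cdot\xi_n).$$

We have $U_s\le U_{s'}$ whenever $s\to s'$, which is the dual constraint. Moreover, $-3\|c\|\le y_s\le\kappa\|c\|$ and $y_\emptyset=V(c)$. ∎

### 6.2 A duality gap that no extension closes

Index the variables by finite binary strings. An *antichain* is a set of strings none of which is a prefix of another. Define

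$$F_1=\{x\ge0:\ x_\emptyset=1,\ x_s=x_{s0}+x_{s1}\text{ for all }s\},$$

$$F_2=\Big\{x\ge0:\ \sum_{s\in I}x_s\le1\text{ for every finite antichain }I\Big\}.$$

After rescaling by powers of the discount factor, $F_1$ is the set of occupation measures of a deterministic two-action MDP. The 0–1 rewards used below become unbounded under this rescaling. The set $F_2\supseteq F_1$ is a 0–1 packing program on the corresponding space of Corollary 3.3, and $0$ is a Slater point for it.

For an infinite binary sequence $\theta$, let $r^\theta$ be the indicator of the strings that first differ from $\theta$ in their last digit.

**Theorem 6.2.** *On both $F_1$ and $F_2$, every cost $-r^\theta$ has the attained optimal value $-1$. In every extension of either program, the natural and interchange duals are infeasible for all but countably many $\theta$.*

*Proof.* The support of $r^\theta$ is an antichain, so $r^\theta\cdot x\le1$ on $F_2$. Let $x^\theta\in F_1$ be the indicator of the prefixes of $\theta$. Then $r^\theta\cdot x^\theta=0$, and $r^\theta\cdot x^\eta=1$ for $\eta\ne\theta$. This gives the optimal value and shows that these pairs form a fooling set.

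Given an extension, let $R$ consist of those $r^\theta$ for which its interchange dual is feasible. If $R$ were uncountable, it would contradict the implication $3\Rightarrow1$ of Theorem 4.1. ∎

Slater's condition gives the packing program an optimal multiplier in $\ell_\infty^*$ for every $\theta$. Theorem 6.2 shows that no extension replaces all of these multipliers by price sequences satisfying D1 and D3.

### 6.3 Absolute convergence is stronger than interchange

Index the variables by *positions* $h=(m_1,k_1,\dots,m_l,k_l)\in\mathbb N^{2l}$, $l\ge0$. Let

$$F_3=\Big\{x\ge0:\ x_\emptyset=1,\ \sum_kx_{hmk}=x_h\text{ for all }h,m\Big\},$$

on the space where the rows converge. After rescaling, this is the set of occupation measures of a discounted MDP in which chance draws $m$ with probability $2^{-m}$ and the controller answers with $k$.

Let $\tau$ range over the functions that assign a move $m$ to each sequence of even length. Put $r^\tau_h=l^{-2}$ if $h$ has length $2l\ge2$ and follows $\tau$, and $r^\tau_h=0$ otherwise. Let $R_3$ be the set of these vectors.

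**Theorem 6.3.** *Some extension of this program has an interchange dual that is exact on $C(R_3)$. No extension has a natural dual that is feasible at $-r$ for all $r\in R_3$.*

*Proof.* For $x\in F_3$, induction on $l$ shows that the positions of length $2l$ that follow $\tau$ carry total weight one. So $r\cdot x=\sum_ll^{-2}$ on all of $F_3\times R_3$, and no fooling set has two members. The set $F_3$ is Borel and $R_3$ is analytic. Theorem 4.1 gives the first claim.

For the second claim, by Theorem 3.1 it suffices to show that no dialogue is summable. Fix a dialogue. Let $\sigma$ range over the functions that assign a move $k$ to each sequence of odd length, and let $x^\sigma\in F_3$ be the indicator of the positions that follow $\sigma$. The spaces of all $\sigma$ and of all $\tau$ are copies of $\mathbb N^{\mathbb N}$. A *cylinder* in either space prescribes finitely many moves.

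Call a set *large* in a cylinder if it is nonmeager in every subcylinder. If a set that is large in a cylinder is split into countably many parts, then some part is nonmeager there, and hence large in some subcylinder.

We construct nested transcripts $t_n$, decreasing cylinders $U_n$ and $W_n$, and positions $h_n$ of length $4n$, with these properties:

- $\{\sigma:x^\sigma\in F_{t_n}\}$ is large in $U_n$, and $\{\tau:r^\tau\in R_{t_n}\}$ is large in $W_n$;
- the two cylinders force the play to begin with $h_n$, and prescribe no move at any sequence beginning with $h_n$;
- for $n\ge1$, no position beginning with $h_n$ is among the first $N(t_n)$ coordinates.

Start with the empty transcript, the empty position and the whole spaces. Given stage $n$, proceed in four steps.

1. Shrink $W_n$ so that the functions $\tau$ consistent with $t_n$ that send one particular next message form a large set. Shrink it further so that it prescribes a move $m$ at $h_n$.
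2. Shrink $U_n$ by prescribing a move $k$ at $h_nm$. Choose $k$ so that the owner's cylinder prescribes nothing at sequences beginning with $h_nmk$. This excludes only finitely many $k$.
3. Shrink the planner's cylinder so that the functions $\sigma$ consistent with $t_n$ that give one particular reply form a large set. This fixes $t_{n+1}$ and its horizon.
4. Prescribe a move $m'$ at $h_nmk$. Choose it so that no sequence beginning with $h_nmkm'$ has a prescribed move or is among the first $N(t_{n+1})$ coordinates. Then prescribe the move $1$ at $h_nmkm'$, and put $h_{n+1}=h_nmkm'1$.

Fix $n$, and choose $\sigma\in U_n$ and $\tau\in W_n$ from the two large sets. The pair $(x^\sigma,r^\tau)$ produces $t_n$. For each $i\le n$, the positions of its play with $l\ge2i$ lie beyond the horizon $N(t_i)$. Hence

$$e_i(x^\sigma,r^\tau)\ge\sum_{l\ge2i}l^{-2}\ge\frac1{2i}.$$

If (1) held, we would have $K(t_1)\ge\sum_{i\le n}1/(2i)$ for every $n$, with the same $t_1$. This is impossible. ∎

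## References

[1] E. J. Anderson and P. Nash. *Linear Programming in Infinite-Dimensional Spaces*. Wiley, 1987.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.

[3] A. Basu, K. Martin and C. T. Ryan. Strong duality and sensitivity analysis in semi-infinite linear programming. *Mathematical Programming* 161, 2017.

[4] A. Charnes, W. W. Cooper and K. Kortanek. On representations of semi-infinite programs which have no duality gaps. *Management Science* 12, 1965.

[5] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming* 153, 2015.

[6] Q. Feng. Homogeneity for open partitions of pairs of reals. *Transactions of the American Mathematical Society* 339, 1993.

[7] A. Ghate. Circumventing the Slater conundrum in countably infinite linear programs. *European Journal of Operational Research* 246, 2015.

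[8] A. Ghate. Duality in countably infinite monotropic programs. *SIAM Journal on Optimization* 27, 2017.

[9] A. Hantoute, A. Y. Kruger and M. A. López. Strong duality in infinite convex optimization. arXiv:2507.04217, 2025.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] P. D. Khanh, V. V. H. Khoa and T. H. Mo. Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390, 2026.

[12] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] K. Martin, C. T. Ryan and M. Stern. The Slater conundrum: duality and pricing in infinite-dimensional optimization. *SIAM Journal on Optimization* 26, 2016.

[14] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22, 1993.

[15] H. E. Romeijn and R. L. Smith. Shadow prices in infinite-dimensional linear programming. *Mathematics of Operations Research* 23, 1998.

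[16] H. E. Romeijn, R. L. Smith and J. C. Bean. Duality in infinite dimensional linear programming. *Mathematical Programming* 53, 1992.

[17] S. Todorčević. Analytic gaps. *Fundamenta Mathematicae* 150, 1996.

[18] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 1996.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 1991.
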